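# Asymptotic Normality of Design-based Supervised Learning: A Short Proof from Elementary Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based supervised learning (DSL) combines machine-predicted variables with a sample of expert annotations. Its main guarantee, due to Egami, Hinck, Stewart, and Wei (2024), is that the cross-fitted estimator is consistent and asymptotically normal even when the predictions are systematically wrong. We give a short proof for i.i.d. documents with known positive labeling probabilities. We use the smoothness and stability conditions of the original result, reading its Jacobian condition in mean absolute value. One Markov bound removes the learner. One Lipschitz bound then yields a consistent, asymptotically normal minimizer of the DSL objective. The proof invokes no uniform law of large numbers, empirical process lemma, or fixed-point theorem. We also show that other minimizers can diverge, so the guarantee cannot hold for an arbitrary choice of minimizer. It holds for every consistent choice, including the minimizer nearest to the weighted estimate from the expert-coded documents alone.

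## 1 Introduction

Social scientists increasingly measure variables by asking a classifier or a large language model to label documents. Because the resulting errors are rarely random, a regression on these labels is generally biased. DSL removes the bias with expert annotations of documents sampled with known probabilities. Proposition 1 of Egami et al. (2024) supplies the theory. It covers convex losses, unequal labeling probabilities, any subset of predicted variables, and cross-fitted learners with a misspecified limit.

This paper has two aims. The first is to prove that proposition in the same generality by a shorter and more elementary route. We assume i.i.d. documents, known positive labeling probabilities, and the original regularity conditions. One of those conditions is printed without an absolute value. We restore it and show that the conclusion fails without it.

The second aim is to make the consistency claim precise. The original proof takes two facts as given: that the estimator solves its estimating equation exactly, and that it is consistent. Convexity of the loss does not supply these facts, because DSL gives some terms negative weights. Indeed, the proposition is false if it is read as a claim about *every* minimizer of the DSL objective. We prove that a consistent minimizer exists, that every consistent minimizer has the stated limit, and that a simple data-based rule selects one.

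### Preview of the Proof

Averaging over the labeling decision erases the prediction from the DSL moment. The error caused by training the learner is therefore centered within each fold, and a single Markov bound controls its effect on both the moment and its derivative. It follows that the sample moment is nearly an invertible affine map around the target.

We then use the definition of the estimator. A minimizer over a small ball fits at least as well as the target does. This comparison places it within $O_p(N^{-1/2})$ of the target, where it must be an exact root, and the affine approximation gives its distribution.

### Related Literature

The DSL moment and its unbiasedness come from augmented inverse probability weighting (Robins, Rotnitzky, and Zhao 1994; Egami et al. 2023). Bounding a second moment conditionally on the training folds is standard in debiased machine learning (Chernozhukov et al. 2018; Newey and Robins 2018). Comparing a minimizer with the target is a device of Pakes and Pollard (1989), among others. Finding a root by minimizing a squared norm comes from a textbook proof of the inverse function theorem (Spivak 1965), a theorem that Foutz (1977) applied to likelihood equations. None of these devices is ours. Our contribution is to arrange them so that the other steps of earlier proofs become unnecessary.

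The closest proofs are the following. Egami et al. (2024) expand around an intermediate point, split the score into three terms, cite a lemma of Kennedy, Balakrishnan, and G'Sell (2020), and handle the Jacobian separately. Syrgkanis (2017) gives a short proof for orthogonal moments with an auxiliary sample, assuming consistency and using a uniform law of large numbers. Kuchibhotla (2018) derives deterministic bounds similar to those in our Step 2 from Banach's fixed-point theorem.

Among recent papers, Zhang, Zhang, and He (2026) combine Banach's theorem with a uniform law to obtain a local root of a prediction-powered equation. In their cross-fitted estimator, the learned term does not depend on the parameter. Chew and Williams (2026) extend cross-fitted DSL to noisy audit labels for equations that are affine in the outcome.

Our argument is simpler in three respects. First, the score and the Jacobian are controlled by the same bound. Second, existence, uniqueness near the target, the rate, and the linear expansion all follow from one inequality. Third, the main proof needs only basic calculus, Markov's inequality, and the i.i.d. law of large numbers and central limit theorem. We know of no complete proof of the proposition that uses less.

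### Roadmap

Section 2 defines the estimator and states the assumptions. Section 3 contains the entire proof of the main result. Section 4 explains how to choose a minimizer, and Section 5 shows why the two qualifications above are needed.

## 2 Design-based Supervised Learning

### 2.1 Notation

Let $L_i=(D_i,Q_i,R_i)$, $i=1,\ldots,N$, be i.i.d. copies of $L=(D,Q,R)$. The analysis variables are $D=(D^{obs},D^{mis})$, and $D^{mis}$ is seen only when the labeling indicator $R$ equals one. The vector $Q$ holds auxiliary predictors, such as language model annotations.

Let $\ell(D;\beta)$ be a loss that is convex in $\beta\in\mathbb R^d$, with subgradient $m(D;\beta)$. The target $\beta^*$ minimizes the expected loss and satisfies $\mathbb E\,m(D;\beta^*)=0$. For a prediction function $g$ and labeling probability $\pi=\pi(D^{obs},Q)$, the DSL moment is

$$
\psi(L;\beta,g)=\frac{R}{\pi}\,m(D;\beta)+\Big(1-\frac{R}{\pi}\Big)\,m\big(D^{obs},g(D^{obs},Q);\beta\big). \tag{1}
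$$

Split the indices, independently of the data, into a fixed number of folds $I_1,\ldots,I_K$. Train $\widehat g_k$ on documents outside $I_k$. The DSL estimator is

$$
\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^d}|M_N(\beta)|^2,
\qquad
M_N(\beta)=\frac1N\sum_{k=1}^K\sum_{i\in I_k}\psi(L_i;\beta,\widehat g_k). \tag{2}
$$

A *sequence of minimizers* is a sequence of estimators that satisfies (2) with probability tending to one.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and a dot for the derivative in $\beta$. The symbol $\mathbb E_k$ denotes expectation given the folds and the information used to train $\widehat g_k$, with $L$ an independent new document. All functions are taken to be jointly measurable.

### 2.2 Assumptions

**Assumption 1 (Known Labeling Probabilities).** $\Pr(R=1\mid D,Q)=\pi(D^{obs},Q)>0$, and the function $\pi$ is known.

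**Assumption 2 (Regularity).** There are a fixed function $\overline g$, a class $\mathcal G$ that contains $\overline g$ and contains each $\widehat g_k$ with probability tending to one, an open neighborhood $\mathcal O$ of $\beta^*$, and a constant $C>0$ such that the following hold.

(a) For each $g\in\mathcal G$, almost surely, $\psi(L;\cdot,g)$ is differentiable on $\mathcal O$ and

$$
\|\dot\psi(L;\beta,g)-\dot\psi(L;\beta^*,g)\|\le\delta(L,g)\,|\beta-\beta^*|^{1/C}
\quad\text{for all }\beta\in\mathcal O,
$$

where $\delta\ge0$ and $\mathbb E\,\delta(L,g)\le C$.

(b) For each $k$,

$$
\mathbb E_k|\psi(L;\beta^*,\widehat g_k)-\psi(L;\beta^*,\overline g)|^2=o_p(1),
\qquad
\mathbb E_k\|\dot\psi(L;\beta^*,\widehat g_k)-\dot\psi(L;\beta^*,\overline g)\|=o_p(1).
$$

(c) The matrices $J=\mathbb E\,\dot\psi(L;\beta^*,\overline g)$ and $\Omega=\mathbb E\,\psi(L;\beta^*,\overline g)\psi(L;\beta^*,\overline g)^\top$ exist, and $J$ is invertible.

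These are the conditions of Egami et al. (2024, Appendix B.2), where $\mathcal G$ is a small $L_2$ ball around the probability limit $\overline g$ of the learner. Part (c) is needed for their variance formula to be defined, and their proof also uses i.i.d. sampling.

The second condition in (b) is their condition (iii), which they take from Assumption 5 of Chernozhukov et al. (2022). Their transcription omits the absolute value inside the expectation. Section 5.2 shows that it cannot be omitted.

We do not require $\overline g$ to be accurate, the learner to converge at any rate, $\pi$ to be bounded away from zero, or the parameter space to be compact.

## 3 General Results

**Proposition 1.** *Under Assumptions 1 and 2, the minimum in (2) is attained and equals zero with probability tending to one, and there is a consistent sequence of minimizers. Any two consistent sequences of minimizers coincide with probability tending to one, and each satisfies*

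$$
\sqrt N(\widehat\beta-\beta^*)=-J^{-1}Z_N+o_p(1)\ \xrightarrow{d}\ \mathcal N\big(0,\,J^{-1}\Omega J^{-1}\big), \tag{3}
$$

*where $Z_N=N^{-1/2}\sum_{i=1}^N\psi(L_i;\beta^*,\overline g)$.*

**Proof.** Averaging (1) over $R$ gives, for every fixed $\beta$ and $g$,

$$
\mathbb E\{\psi(L;\beta,g)\mid D,Q\}=m(D;\beta). \tag{4}
$$

Thus $Z_N$ has centered summands, and $Z_N\xrightarrow{d}\mathcal N(0,\Omega)$. Take any radii $r_N\to0$ with $\sqrt N r_N\to\infty$. Let $B_N$ be the closed ball of radius $r_N$ around $\beta^*$, which lies in $\mathcal O$ for large $N$.

**Step 1: Removing the learner.** For $i\in I_k$, define

$$
\begin{aligned}
e_i&=\psi(L_i;\beta^*,\widehat g_k)-\psi(L_i;\beta^*,\overline g),\\
a_i&=\|\dot\psi(L_i;\beta^*,\widehat g_k)-\dot\psi(L_i;\beta^*,\overline g)\|+r_N^{1/C}\delta(L_i,\widehat g_k),\\
U_k&=\frac1N\Big|\sum_{i\in I_k}e_i\Big|^2+\frac1N\sum_{i\in I_k}a_i .
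\end{aligned}
$$

We work on the event that $\widehat g_k\in\mathcal G$ and the expectations in Assumption 2(b) are finite, and set $U_k=0$ elsewhere. This event depends only on the training information for fold $k$, and its probability tends to one.

Given that information, the $e_i$ in fold $k$ are i.i.d., and they are centered by (4). The cross terms in $U_k$ therefore have mean zero. Since $|I_k|\le N$, Assumption 2(a, b) gives

$$
\mathbb E_kU_k\le \mathbb E_k|e_i|^2+\mathbb E_k a_i=o_p(1).
$$

By Markov's inequality and bounded convergence, $\Pr(U_k>t)\le\mathbb E\min\{1,\mathbb E_kU_k/t\}\to0$ for every $t>0$. So $U_k=o_p(1)$.

On the intersection of the $K$ events, the triangle inequality and Assumption 2(a) give

$$
\big|\sqrt N M_N(\beta^*)-Z_N\big|\le\sum_k\sqrt{U_k}=o_p(1), \tag{5}
$$

$$
\sup_{\beta\in B_N}\|\dot M_N(\beta)-J\|\le\eta_N:=\Big\|\frac1N\sum_i\dot\psi(L_i;\beta^*,\overline g)-J\Big\|+\sum_kU_k=o_p(1), \tag{6}
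$$

where the last equality uses the law of large numbers.

**Step 2: Comparing the minimizer with the target.** Let $\sigma>0$ be the smallest singular value of $J$. By (5) and (6), with probability tending to one,

$$
\eta_N\le\sigma/2
\qquad\text{and}\qquad
|M_N(\beta^*)|<\sigma r_N/4. \tag{7}
$$

Suppose (6) and (7) hold. The mean value inequality for $M_N(\beta)-J\beta$ gives

$$
|M_N(b)-M_N(b')-J(b-b')|\le\eta_N|b-b'|
\qquad\text{for } b,b'\in B_N. \tag{8}
$$

In particular, $|M_N(b)-M_N(b')|\ge\frac\sigma2|b-b'|$, so $M_N$ is injective on $B_N$.

Let $\beta_N$ minimize $|M_N|$ over the compact set $B_N$. Because $|M_N(\beta_N)|\le|M_N(\beta^*)|$,

$$
|\beta_N-\beta^*|\le\frac2\sigma|M_N(\beta_N)-M_N(\beta^*)|\le\frac4\sigma|M_N(\beta^*)|<r_N. \tag{9}
$$

So $\beta_N$ is interior, and the first-order condition is $\dot M_N(\beta_N)^\top M_N(\beta_N)=0$. The matrix $\dot M_N(\beta_N)$ is within $\sigma/2$ of $J$ and is therefore invertible. Hence $M_N(\beta_N)=0$. The global minimum in (2) is thus zero, and $\beta_N$ is the only global minimizer in $B_N$.

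Finally, (8) with $(b,b')=(\beta_N,\beta^*)$ and (9) give

$$
|J(\beta_N-\beta^*)+M_N(\beta^*)|\le\frac{4\eta_N}{\sigma}|M_N(\beta^*)|=o_p(N^{-1/2}).
$$

Together with (5), this shows that $\sqrt N(\beta_N-\beta^*)=-J^{-1}Z_N+o_p(1)$.

**Conclusion.** The sequence $\beta_N$ is a consistent sequence of minimizers. Given one or two consistent sequences of minimizers, let $r_N$ shrink slowly enough that they lie in $B_N$ with probability tending to one. They then equal $\beta_N$ with probability tending to one, and they share its limit $\mathcal N(0,J^{-1}\Omega J^{-\top})$.

It remains to note that $J$ is symmetric. The average in (4) has only two terms, so it can be differentiated term by term. Thus $m(D;\cdot)$ is differentiable on $\mathcal O$ and $J=\mathbb E\,\dot m(D;\beta^*)$. A continuous subgradient is a gradient, so $\dot m$ is the Hessian of $\ell$ and is symmetric. □

The variance in (3) is the matrix $V$ of Egami et al. (2024). Convexity was used only to show that $J$ is symmetric. Under the same assumptions, the proof therefore covers any $\mathbb R^d$-valued moment with $\mathbb E\,m(D;\beta^*)=0$, such as a just-identified instrumental variable moment, with variance $J^{-1}\Omega J^{-\top}$.

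## 4 Which Minimizer Should Researchers Use?

Proposition 1 contains the conclusion of the original proof, which assumes consistency. This section goes further and identifies the consistent minimizer from the data. Choosing the root nearest to a consistent pilot is a classical remedy for multiple roots (Lehmann and Casella 1998; Small, Wang, and Yang 2000). Our pilot $\check\beta$ minimizes the convex weighted loss of the expert-coded documents,

$$
H_N(\beta)=\frac1N\sum_{i=1}^N\frac{R_i}{\pi_i}\,\ell(D_i;\beta),
\qquad \pi_i=\pi(D_i^{obs},Q_i).
$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $M_N$ is affine, or is the gradient of a convex function on $\mathbb R^d$, then (2) has exactly one minimizer with probability tending to one. It is consistent and satisfies (3).*

*(b) In all cases, with probability tending to one, $\check\beta$ exists and is unique, and exactly one minimizer of (2) is nearest to it. That minimizer is consistent and satisfies (3).*

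**Proof.** We work on events of probability tending to one, on which the minimizers of (2) are the zeros of $M_N$.

(a) The zero set is convex, and $\beta_N$ is an isolated point of it. It therefore equals $\{\beta_N\}$.

(b) On $\mathcal O$, the gradient of $H_N$ is $G_N(\beta)=N^{-1}\sum_i(R_i/\pi_i)\,m(D_i;\beta)$. Averaging Assumption 2(a) over $R$ shows that $\dot m$ satisfies the same Hölder bound, with coefficient $\delta_0(D,Q)=\mathbb E\{\delta(L,\overline g)\mid D,Q\}$. Since $R/\pi$ has conditional mean one, the law of large numbers gives

$$
G_N(\beta^*)\xrightarrow{p}0,\qquad
\dot G_N(\beta^*)\xrightarrow{p}J,\qquad
\frac1N\sum_i\frac{R_i}{\pi_i}\delta_0(D_i,Q_i)\xrightarrow{p}\mathbb E\,\delta_0\le C.
$$

So the analogues of (6) and (7) hold for $G_N$ if the radii shrink slowly enough. Step 2 then shows that $G_N$ has exactly one zero in the ball, and that this zero is interior. Because $H_N$ is convex, this zero is its unique minimizer. Hence $\check\beta$ is consistent.

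Now let $r_N$ shrink slowly enough that both $\check\beta$ and $\beta_N$ are within $r_N/3$ of $\beta^*$ with probability tending to one. Then $\beta_N$ is within $2r_N/3$ of $\check\beta$. Every other zero of $M_N$ lies outside $B_N$ and is farther from $\check\beta$. The rule therefore selects $\beta_N$. □

Part (a) covers linear regression with any predicted variables, since $M_N$ is then affine. It also covers logistic, multinomial logistic, and Poisson regression when only the outcome is predicted. In those models, the outcome enters the loss through a term linear in $\beta$, so the correction preserves convexity (compare Angelopoulos, Duchi, and Zrnic 2023). Part (b) covers nonlinear regressions with predicted independent variables.

## 5 Why the Qualifications Are Needed

In both examples, $d=1$, the variable $X$ requires annotation, $Y$ is always observed, and $R$ is an independent fair coin. Bars over $R$ and $Y$ denote sample means.

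### 5.1 An Arbitrary Minimizer Can Be Inconsistent

Consider Poisson regression, with $\ell=e^{X\beta}-YX\beta$ and a regressor whose range is $[1,2]$. Let $X\equiv1$ and $Y\sim\text{Poisson}(1)$, and use the incorrect prediction $\widehat g_k=\overline g\equiv2$. Then $\beta^*=0$ and $J=1$. Assumption 2 holds with $\mathcal G$ equal to all prediction functions with values in $[1,2]$.

Writing $t=e^\beta$, we have

$$
M_N(\beta)=-b_Nt^2+2\overline R\,t-c_N,
\qquad
b_N=2(2\overline R-1),
\qquad
c_N=\frac2N\sum_i(1-R_i)Y_i.
$$

Here $b_N=O_p(N^{-1/2})$ and $c_N\xrightarrow{p}1$. With probability tending to $1/2$, both $b_N>0$ and $\overline R^{\,2}>b_Nc_N$. On that event, the quadratic has the root

$$
t=\frac{\overline R+\sqrt{\overline R^{\,2}-b_Nc_N}}{b_N}\ \ge\ \frac1{2b_N}.
$$

Its logarithm is a global minimizer of (2), and it is at least $\frac12\log N-O_p(1)$. A rule that selects this minimizer whenever it exists is inconsistent.

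### 5.2 The Jacobian Condition Needs an Absolute Value

Let $\ell=\frac12(1+2X^4)\beta^2-Y\beta$ and $X\equiv0$. Let $Y$ be a fair random sign, and let $Q$ be uniform on $[0,1]$ and independent of $Y$. Take $\overline g\equiv0$ and $\widehat g_k=N^{1/4}\mathbf 1\{Q\le1/N\}$. Then

$$
\psi(L;\beta,g)=\beta-Y+2(1-2R)\,g^4\beta,
\qquad \beta^*=0,\qquad J=\Omega=1.
$$

The learner converges to $\overline g$ in $L_2$, and the moment at $\beta^*$ does not depend on $g$. Assumption 2(a) holds with $\delta=0$. The Jacobian difference has mean zero, so the condition without an absolute value holds too.

The unique minimizer of (2) is

$$
\widehat\beta=\frac{\overline Y}{1+2S_N},
\qquad
S_N=\sum_i(1-2R_i)\mathbf 1\{Q_i\le1/N\}.
$$

The integer $S_N$ is independent of $\overline Y$ and converges in distribution to $S$, a difference of two independent Poisson$(1/2)$ variables. Therefore $\sqrt N\,\widehat\beta\xrightarrow{d}Z/(1+2S)$, where $Z$ is standard normal and independent of $S$. This limit has variance less than one, so it is not the $\mathcal N(0,1)$ limit in (3).

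## 6 Concluding Remarks

Under i.i.d. sampling and Assumptions 1 and 2, the DSL guarantee rests on two facts. The labeling design centers the learner's error, and a nearly affine moment forces a local minimizer to be a root close to the target. The same short argument proves the existence of a consistent minimizer, which the original proof assumes.

For practice, the analysis adds one recommendation. When independent variables are predicted in a nonlinear model, researchers should report the DSL solution nearest to the weighted estimate from their expert-coded documents.
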